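# MANIPULABILITY OF EMPIRICAL SIMILARITY

Claude

*Autonomous unpublished manuscript*

*Abstract*—Objects are sold one at a time. Each price is the similarity-weighted average of all earlier prices, plus an independent $N(0,\sigma^2)$ error. A dealer who sees past prices chooses what to sell next. We ask how far she can raise the expected price. Let the similarity be $\rho+(1-\rho)e^{-d}$, where $d$ is a weighted Euclidean distance and $0\le\rho\le1/2$, and let the characteristics range over a convex set containing a unit segment. At date $n\ge5$ the answer is $\sigma\min\{n,N,\rho^{-1/2}\}$, up to factors depending only on the dimension, where $N$ is the number of unit balls needed to cover the set. This order is attained by occasionally exchanging two consecutive lots in a fixed catalog. For every similarity function bounded between positive constants, we show that the attainable expected price is bounded if and only if a certain series of sequential complexities converges. Finally, when the characteristics are lagged prices and the similarity is $1/(1+d)$, or the function above with $\rho>0$, prices almost surely settle into white noise around a random level.

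## I. Introduction

### A. Motivation

Where prices are set by looking at comparable sales, someone often decides which sales take place, and when. Here are three instances.

1. A gallery holds the estate of a painter. Collectors value each canvas by the prices of similar ones. The gallery picks the next canvas after seeing what the last one fetched.
2. A developer releases apartments one by one. Each sale enters the appraisal of all later ones.
3. Traders forecast a price by recalling what followed similar price patterns. Nobody controls the agenda, but today's error determines which precedents will be consulted tomorrow.

Gilboa, Lieberman, and Schmeidler (2006), henceforth GLS, provide a model for such markets. They axiomatize similarity-weighted averaging, and they embed it in the process

$$Y_t=\frac{\sum_{i<t}s(X_i,X_t)Y_i}{\sum_{i<t}s(X_i,X_t)}+\varepsilon_t,\qquad Y_1=\varepsilon_1. \tag{1}$$

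Here $X_t$ describes the object sold at date $t$, $Y_t$ is its price measured from an initial benchmark, and $s$ is a positive similarity function. The errors are independent $N(0,\sigma^2)$ variables.

GLS emphasize that their formula cannot recognize a trend, since an average never exceeds the largest value averaged. We ask whether it can be made to produce one. If the $X_t$ are fixed in advance, then $\mathrm EY_t=0$ at every date. Suppose instead that a dealer chooses $X_t$ from a set $\Gamma$ after observing $Y_1,\dots,Y_{t-1}$. She cannot bid, conceal a sale, or foresee an error. Define the *manipulability* of the market by

$$V_n=\sup \mathrm EY_n,$$

where the supremum is over her strategies. How large is $V_n$?

### B. The Size of the Effect

GLS work with the distance $d_w(x,x')=\big(\sum_{j\le m}w_j(x^j-x'^j)^2\big)^{1/2}$, and we take all $w_j$ to be positive. Consider

$$s_\rho=\rho+(1-\rho)e^{-d_w},\qquad 0\le\rho\le\tfrac12 .$$

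For $\rho=0$ this is the exponential similarity. For $\rho>0$ it is the similarity of the representative agent (GLS, corollary 3) in a population where a share $\rho$ ignores characteristics and takes simple averages.

Let $\Gamma\subset\mathbb R^m$ be convex and contain a unit segment, and let $N$ be the least number of unit balls that cover it. Our main result is that, for $n\geq5$,

$$V_n\asymp\sigma\min\{n,\;N,\;\rho^{-1/2}\},$$

with constants that depend only on $m$. Thus the dealer can generate a linear trend in expected prices. It lasts until she runs out of distinguishable objects, or until the simple averagers stop her.

Our bounds also separate the two functional forms that GLS propose. On a cube of side $R\ge1$, the long-run manipulability of $e^{-d_w}$ is of order $\sigma R^m$. That of $1/(1+d_w)$ is at most $22\sigma(1+R\sqrt m)^{1/2}$.

### C. General Similarity Functions

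The axioms of GLS allow any positive function $s$. One might expect manipulability to be bounded whenever $s$ lies between two positive constants, since each of $t$ past cases then has weight of order $1/t$. This is false. For this class we show that $\sigma+V_n$ is of order $\sigma(1+\sum_{t\le n}G_t/t)$, where $G_t$ measures how well the similarity weights can be aligned with past errors. In particular, $V_n$ can grow like $\log n$, and no faster.

### D. Time Series

Our upper bounds hold for every rule that selects characteristics from past prices, so they also apply to example 3. For $1/(1+d_w)$, and for $s_\rho$ with $\rho>0$, we show that the forecast converges to a constant, whatever the number of lags and the weights. The pure exponential case of this application remains open.

Section II discusses related work. Section III sets up the model and gives the general characterization. Section IV treats distance-based similarity, and section V treats time series. Section VI concludes. Proofs are in the appendix.

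## II. Related Work

### A. Empirical Similarity Models

Lieberman (2010) develops asymptotic theory for estimating the parameters of equation (1). Gayer, Gilboa, and Lieberman (2007) apply similarity-weighted averaging to housing prices, and Billot, Gilboa, and Schmeidler (2008) axiomatize the exponential form. Beggs and Graddy (2009) document the influence of past prices in art auctions. We know of no earlier study of the control of equation (1) through its characteristics.

### B. Averaging without Noise

The closest mathematical work is by Lepsveridze and Mossel (2026). They consider deterministic sequences in which each term is a weighted average of its $t$ predecessors, with arbitrary weights between constant multiples of $(\log t)^{-\alpha}/t$ and $(\log t)^\beta/t$. They prove that convergence is guaranteed exactly when $\alpha+\beta/2\le1$.

In particular, weights of bounded ratio always give convergence when there is no noise. Theorem 1 shows that such bounds no longer suffice when there is noise and the weights respond to it, and it identifies the condition for bounded expected prices. Our lemma A1 is a comparison argument in the spirit of theirs. We also use the familiar representation of repeated averaging by a Markov chain running backward in time.

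### C. Selection Effects

Sample means are biased when data are collected adaptively (Nie et al., 2018; Shin, Ramdas, & Rinaldo, 2019). In that literature the true means stay fixed. In equation (1), a biased average becomes the mean of the next observation, so biases can accumulate.

Prices can also be inflated by selecting the highest of several mistaken bids (Malmendier & Szeidl, 2020; Arbuzov, Bei, & Shvets, 2026). That channel is absent here. Conditional on the past and on the dealer's choice, every price has mean equal to its assessment.

### D. Online Learning

The quantity $G_t$ is the Gaussian counterpart of the sequential Rademacher complexity of Rakhlin, Sridharan, and Tewari (2015). They show that a bounded class of functions is online learnable under absolute loss if and only if its complexity tends to zero. We borrow their notion, together with the standard threshold example (Littlestone, 1988).

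## III. Characterization

### A. The Model

Let $\Gamma$ be a nonempty set of characteristics and let $s:\Gamma\times\Gamma\to(0,\infty)$. We assume throughout that either $\Gamma$ is countable, or $\Gamma\subset\mathbb R^m$ and $s$ is continuous. All suprema over $\Gamma$ can then be taken over a countable subset.

A *strategy* specifies each $X_t\in\Gamma$ as a measurable function of $Y_1,\dots,Y_{t-1}$, or equivalently of $\varepsilon_1,\dots,\varepsilon_{t-1}$. The same characteristics may be chosen repeatedly. Put

$$D_t(x)=\sum_{i\le t}s(X_i,x),\qquad A_t(x)=\frac{\sum_{i\le t}s(X_i,x)Y_i}{D_t(x)},\qquad p_t(x)=\frac{s(X_t,x)}{D_t(x)},$$

and $A_0=0$. Thus $A_t(x)$ is the assessment of $x$ after $t$ sales. Equation (1) says that $Y_t=A_{t-1}(X_t)+\varepsilon_t$, so that

$$A_t(x)=[1-p_t(x)]A_{t-1}(x)+p_t(x)[A_{t-1}(X_t)+\varepsilon_t]. \tag{2}$$

While the dealer keeps selling the same $x$, the assessment $A_t(x)$ is a martingale. She can therefore preserve any expected price that she has reached. Hence $V_n$ is nonnegative and nondecreasing, and we denote its limit by $V_\infty$.

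Some manipulation is nearly always possible. If $s(x,x')=f(x)g(x')$, then $A_t$ does not depend on $x$ and is a martingale, so $V_n=0$. Otherwise $X_1$ and $X_2$ can be chosen so that $p_2$ is not constant. Since $A_2(x)=\varepsilon_1+p_2(x)\varepsilon_2$, choosing $X_3$ according to the sign of $\varepsilon_2$ gives $V_3>0$. The issue is whether such gains add up.

### B. Bounded Manipulability

Define

$$G_n=\sup\ \mathrm E\Big[\sup_{x\in\Gamma}\frac1{n\sigma}\sum_{t\le n}s(X_t,x)\varepsilon_t\Big],$$

where the outer supremum is over strategies. This number does not depend on $\sigma$, and it does not involve the price dynamics.

**Theorem 1.** Suppose that $\rho\le s\le1$ for some $\rho>0$. There are constants $c,C>0$, depending only on $\rho$, such that for all $n$,

$$c\,\sigma\Big(1+\sum_{t\le n}\frac{G_t}t\Big)\le\sigma+V_n\le C\sigma\Big(1+\sum_{t\le n}\frac{G_t}t\Big).$$

In particular, the following statements are equivalent:

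(i) $V_\infty<\infty$;

(ii) $\sum_tG_t/t<\infty$.

When they hold, under every strategy $A_t$ almost surely converges, uniformly on $\Gamma$, to a random constant.

### C. Discussion

The strategy behind the lower bound alternates between two activities. The dealer first makes a batch of sales designed so that some object will be especially similar to those that happen to sell well. She then sells that object until its price dominates the database. At that point every object has inherited the higher price, and she starts again.

For an example, let $\Gamma$ be the dyadic rationals in $(0,1)$, interpreted as quality levels. Let $s(x,x')=1$ if $x\le x'$, and $s(x,x')=1/2$ otherwise. Take $X_1=1/2$ and $X_{t+1}=X_t+2^{-t-1}\operatorname{sign}\varepsilon_t$. Then, for $t\le n$, $s(X_t,X_{n+1})$ equals $1$ when $\varepsilon_t>0$ and $1/2$ when $\varepsilon_t<0$. Thus $1/(2\sqrt{2\pi})\le G_n\le1$, and $V_n$ grows like $\sigma\log n$, although no past case ever counts more than twice as much as another.

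Theorem 1 is silent about the dependence on $\rho$. For the exponential similarity, $\rho$ is exponentially small in the diameter of $\Gamma$, so the size of $V_n$ requires a separate analysis.

## IV. Distance-Based Similarity

### A. Two Upper Bounds

Call $s$ *positive definite* if every finite matrix $(s(x_i,x_j))_{i,j}$ is symmetric and positive semidefinite. Call $s$ a *market similarity* if

$$s=\phi(d_w),\qquad\phi(r)=\int e^{-\lambda r}\,\pi(d\lambda),$$

for a probability measure $\pi$ on $[0,\infty)$. This is the average similarity of agents who discount distance at different rates $\lambda$. A two-point distribution gives $s_\rho$, and the standard exponential distribution gives $1/(1+d_w)$.

Market similarities are positive definite (Schoenberg, 1938). Since $e^{-\lambda r}$ and $e^{-\lambda r'}$ are both nonincreasing in $\lambda$, their covariance under $\pi$ is nonnegative. Together with the triangle inequality, this gives

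$$\phi(r+r')\ge\phi(r)\phi(r'),\qquad s(x,x'')\ge s(x,x')\,s(x',x''). \tag{3}$$

**Theorem 2.** The following bounds hold for every strategy.

(i) If $s$ is positive definite and $0<\rho\le s\le1$, then

$$\mathrm E\sup_{t,x}|A_t(x)|\le22\,\sigma\rho^{-1/2}.$$

(ii) If $s=\phi(d_w)$ is a market similarity and $\Gamma$ is covered by $N_r$ balls of $d_w$-radius $r>0$, then

$$\mathrm E\sup_{t,x}|A_t(x)|\le32\,\sigma N_r/\phi(6r).$$

Neither constant depends on the dimension. The bound for $1/(1+d_w)$ stated in the introduction is part (i) with $\rho=1/(1+\operatorname{diam}\Gamma)$.

### B. The Exact Order

The next result shows that both bounds are attained, up to constants. We set $N=\infty$ if $\Gamma$ is unbounded, and $\rho^{-1/2}=\infty$ if $\rho=0$.

**Theorem 3.** Let $\Gamma\subset\mathbb R^m$ be convex and contain two points at $d_w$-distance 1. Let $N$ be the least number of balls of $d_w$-radius 1 that cover $\Gamma$. Let $s=s_\rho$, with $0\le\rho\le1/2$. Then, for all $n\ge5$,

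$$c_m\,\sigma\min\{n,N,\rho^{-1/2}\}\le V_n\le C\sigma\min\{n,N,\rho^{-1/2}\},$$

where $c_m>0$ depends only on $m$ and $C$ is an absolute constant.

The lower bound is attained by the following *exchange strategy*. The dealer fixes a suitable path $z_0,\dots,z_J$ in $\Gamma$, with steps of length 1. Her catalog has $J$ rounds of four lots, and round $j$ reads

$$z_{j-1},\quad z_j,\quad z_{j-1},\quad z_j .$$

If the second lot of a round sells above its assessment, she exchanges the third and fourth lots. Otherwise she follows the catalog. After the last round she keeps selling $z_J$.

When there is unlimited room, the trend occurs with probability one.

**Corollary 4.** Let $s=e^{-d_w}$ and let $\Gamma$ contain a half-line. Under the exchange strategy with infinitely many rounds along that half-line, $\liminf_tY_t/t>0$ almost surely.

### C. Discussion

The exchange strategy does not alter what is sold, and it moves no lot by more than one place. It works because a surprise has a stronger echo when an identical object is sold immediately afterward. The dealer gives the stronger echo to favorable surprises. Moving on to new objects keeps the relevant part of the database small, so that individual errors continue to matter.

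To use the whole volume of $\Gamma$, the path must fill a fixed fraction of it while keeping away from its own distant past, where prices were low. We take a Peano curve and separate its parts by gaps, as in the construction of curves of positive area (Peano, 1890; Osgood, 1903).

If $\Gamma$ is a box with side $\ell_j$ in the $j$th characteristic, then $N$ is of order $\prod_j(1+\sqrt{w_j}\,\ell_j)$ for fixed $m$. The weights that GLS propose to estimate thus acquire a second interpretation: they measure the market's exposure to agenda control.

The term $\rho^{-1/2}$ has an informal explanation. After $t$ steps of a linear trend, the simple averagers put total weight $\rho t$ on prices that lag behind by an amount of order $\sigma t$. Their pull offsets the dealer's gain when $\rho t^2$ is of order 1. Theorem 2(i) shows that no strategy escapes this limit.

## V. Time Series

GLS (section II F) suggest using lagged values of $Y$ as characteristics. Suppose that such forecasts also generate the data. That is, equation (1) holds with

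$$X_t=(Y_{t-1},\dots,Y_{t-m}), \tag{4}$$

where the presample values $Y_0,\dots,Y_{1-m}$ are fixed and serve only as characteristics. There is now a feedback. Higher prices enlarge the set of characteristics, and a larger set leaves more room for prices to rise. Theorem 2(i) controls this feedback when similarity decays slowly enough.

**Theorem 5.** Let $\Gamma=\mathbb R^m$, and let $s=\phi(d_w)$ be a market similarity with $\phi(r)\ge\kappa(1+r)^{-\theta}$ for some $\kappa>0$ and $0\le\theta<2$. Suppose that, for some constant $K>0$, the strategy satisfies

$$d_w(X_t,0)\le K\big(1+\max_{i<t}|Y_i|\big)\quad\text{for all }t, \tag{5}$$

an empty maximum being zero. Then almost surely $A_t$ converges, uniformly on $\mathbb R^m$, to a finite random constant $L$. In particular, $Y_t-L-\varepsilon_t\to0$.

The theorem covers rule (4) for all $m$, $w$, and $\sigma$, with $s=1/(1+d_w)$ or with $s=s_\rho$ and $\rho>0$. In these markets, forecasting by patterns sustains neither a trend nor a cycle in the long run.

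Some restriction on $\phi$ is needed. For $s=e^{-d_w}$, the strategy of corollary 4 almost surely satisfies condition (5) with a finite random $K$. Fix a large $K$, and let the dealer switch permanently to $X_t=0$ if the condition is about to fail. The modified strategy satisfies condition (5), and its prices diverge with positive probability.

## VI. Concluding Remarks

Each assessment in equation (1) lies within the range of past prices, and each error has mean zero. These two facts do not make the price level stable when the order of cases responds to outcomes. Its stability depends on the similarity function, including its decay at large distances.

Our results concern orders of magnitude. The exchange strategy was chosen for the limited discretion that it requires, and its constant is small. We have not identified optimal strategies, and we have assumed that buyers keep their similarity function while the dealer acts.

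Three questions remain. We have only an upper bound on the manipulability of $1/(1+d_w)$. We do not know whether the order in theorem 3 holds for all nonconvex sets. Finally, theorem 5 does not decide whether rule (4) is stable under the pure exponential similarity. The example following that theorem shows that a proof would have to use more than condition (5).

## APPENDIX

### Proofs

We rescale prices so that $\sigma=1$. In theorem 5 this changes only $K$. We also rescale coordinates so that $d_w(x,x')=|x-x'|$. For a function $f$ on $\Gamma$, write $\|f\|=\sup|f|$ and $\operatorname{osc}f=\sup f-\inf f$. A quantity indexed by $t$ is *predictable* if it is determined by $\varepsilon_1,\dots,\varepsilon_{t-1}$. A set of dates is predictable if its indicator is.

For a set $B$ of dates, let $A^B_t$ solve equation (2) with $A_0^B=0$, with the same realized $X_t$, and with $\varepsilon_t$ replaced by $\varepsilon_t1_{\{t\in B\}}$. Define

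$$I(B)=\sup_t\|A^B_t\|,\qquad Z^B_t(x)=\sum_{i\in B,\ i\le t}s(X_i,x)\varepsilon_i .$$

Equation (2) yields two facts.

**(P1)** $A^B$ is additive over disjoint sets. Hence $\sup_t\|A_t\|\le\sum_BI(B)$ for any partition of the dates.

**(P2)** At a date outside $B$, the interval $[\inf A^B_t,\sup A^B_t]$ is contained in its predecessor. At a date $t\in B$, its endpoints move outward by at most $|\varepsilon_t|$. Hence $I(B)\le\sum_{t\in B}|\varepsilon_t|$.

For $j\ge0$, let $B_j=\{t:2^j<t\le2^{j+1}\}$. The first two lemmas hold for each realization.

**Lemma A1.** If all dates in $B$ exceed $T\ge1$, then $I(B)\le\delta$, where $\delta=\sup_{t,x}|Z_t^B(x)|/D_T(x)$.

*Proof.* We have $A^B_t=0$ for $t\le T$. For $t>T$,

$$D_t(x)A_t^B(x)=\sum_{T<i\le t}s(X_i,x)A^B_{i-1}(X_i)+Z^B_t(x).$$

If $\|A^B_i\|\le\delta$ for all $i<t$, the right side is at most $\delta[D_t(x)-D_T(x)]+\delta D_T(x)$ in absolute value. The claim follows by induction. ∎

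**Lemma A2.** If $\sum_jI(B_j)<\infty$ and $\sum_t\inf_xp_t(x)=\infty$, then $A_t$ converges uniformly to a constant.

*Proof.* Let $B=\{1,\dots,2^J\}$. For $t>2^J$, equation (2) puts weight at least $\inf p_t$ on the common value $A^B_{t-1}(X_t)$. Hence $\operatorname{osc}A^B_t\le(1-\inf p_t)\operatorname{osc}A^B_{t-1}$, and the nested intervals in (P2) shrink to a point. By (P1), $\|A_t-A^B_t\|\le\sum_{j\ge J}I(B_j)$ for all $t$. Letting $J\to\infty$ shows that $A_t$ is uniformly Cauchy and that $\operatorname{osc}A_t\to0$. ∎

**PROOF OF THEOREM 1.** Write $R_n=nG_n$. Then $0\le R_n\le n$, and $R_n$ is nondecreasing by Jensen's inequality. Constants $C$ depend only on $\rho$.

*Step 1: a maximal inequality.* Let $B=\{T+1,\dots,T+k\}$, and put $r=2R_k+\sqrt k$. For a fixed $x_0$ and any function $f$,

$$\|f\|\le\sup f+\sup(-f)+|f(x_0)|.$$

Conditional on the history up to any date, the continuation of a strategy is a strategy. Since the errors are symmetric, it follows that

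$$\mathrm E\big[\|Z^B_{T+k}-Z^B_t\|\ \big|\ \varepsilon_1,\dots,\varepsilon_t\big]\le r\qquad(T\le t\le T+k).$$

We now use Ottaviani's argument. Stop at the first $t$ with $\|Z^B_t\|>u+2r$. With conditional probability at least $1/2$, the remaining increment has norm at most $2r$. Hence

$$\mathrm P(\max_t\|Z^B_t\|>u+2r)\le2\,\mathrm P(\|Z^B_{T+k}\|>u).$$

Integrating over $u>0$ gives $\mathrm E\max_t\|Z^B_t\|\le4r$. By lemma A1,

$$\mathrm EI(B)\le\frac{8(R_k+\sqrt k)}{\rho T}. \tag{A-1}$$

*Step 2: the upper bound and convergence.* By (P1) and (P2), $V_n\le1+\sum_{2^j<n}\mathrm EI(B_j)$. By (A-1) and monotonicity of $R_t$,

$$\mathrm EI(B_j)\le C\Big(2^{-j/2}+\sum_{2^j\le t<2^{j+1}}\frac{R_t}{t^2}\Big).$$

The terms $R_t/t^2$ with $n<t<2n$ add up to at most 1, so the upper bound follows. If (ii) holds, then $\sum_jI(B_j)<\infty$ almost surely. Since $p_t\ge\rho/t$, lemma A2 gives convergence.

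*Step 3: the strategy.* Let $K\ge4$ be an integer, to be chosen later. The constants $C$ do not depend on it. For $j\ge1$ put

$$T_j=K^j,\qquad k_j=K^{j-1},\qquad g_j=\frac{R_{k_j}+\sqrt{k_j}}{T_j}.$$

The dealer first sells a fixed object $x_1$ at dates $1,\dots,T_1$.

Stage $j$ starts after date $T=T_j$, with a designated object $x_j$. Let $U=T+k_j$, $B=\{T+1,\dots,U\}$, and $Z=Z_U^B$. During $B$ the dealer follows a strategy, based only on the errors in $B$, for which $\mathrm E\sup Z\ge R_{k_j}-1$. She then picks $x_{j+1}$ such that

$$Z(x_{j+1})\ge\max\{\sup Z-1,\ Z(x_1)\},$$

and sells it at dates $U+1,\dots,T_{j+1}$.

Let $L_j=A_{T_j}(x_j)$ and $\omega_j=\operatorname{osc}A_{T_j}$. Then $\mathrm EL_1=0$ and $\omega_1=0$.

*Step 4: the gain in a stage.* Put $\Omega=\max_{T\le t\le U}\|A_t-L_j\|$. By (P1) and (P2), $\Omega\le\omega_j+I(B)$. Hence $\mathrm E\Omega\le\mathrm E\omega_j+Cg_j$, by (A-1). Next,

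$$D_U(x)[A_U(x)-L_j]=D_T(x)[A_T(x)-L_j]+\sum_{i\in B}s(X_i,x)[A_{i-1}(X_i)-L_j]+Z(x).$$

Since $\rho T\le D_U\le2T$, this implies

$$A_U(x)-L_j\ge\frac{Z(x)^+}{2T}-\frac{Z(x)^-}{\rho T}-\omega_j-\frac{\Omega}{\rho K}.$$

At $x=x_{j+1}$ we have $\mathrm EZ(x)^+\ge R_{k_j}-2$ and $\mathrm EZ(x)^-\le\mathrm E|Z(x_1)|\le\sqrt{k_j}$. Moreover, $A_t(x_{j+1})$ is a martingale between dates $U$ and $T_{j+1}$. Therefore

$$\mathrm EL_{j+1}-\mathrm EL_j\ge\Big(\frac12-\frac CK\Big)g_j-C\,\mathrm E\omega_j-CT_j^{-1/2}. \tag{A-2}$$

*Step 5: the remaining oscillation.* Let $\bar Y$ be the simple average of the prices at dates $U+1,\dots,T_{j+1}$. There are at least $T$ such dates, and at each of them

$$Y_t-A_U(x_{j+1})=\varepsilon_t+\sum_{U<i<t}p_i(x_{j+1})\varepsilon_i .$$

The coefficients are known at date $U$, and $p_i\le1/(\rho i)$. Thus $\mathrm E|\bar Y-A_U(x_{j+1})|\le CT^{-1/2}$.

For every $x$, $A_{T_{j+1}}(x)$ is a convex combination of $A_U(x)$ and $\bar Y$, with weight at most $2/(\rho K)$ on $A_U(x)$. Also, $\|A_U-\bar Y\|\le2\Omega+|\bar Y-A_U(x_{j+1})|$. It follows that

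$$\mathrm E\omega_{j+1}\le\frac CK\big(\mathrm E\omega_j+g_j+T_j^{-1/2}\big). \tag{A-3}$$

*Step 6: summation.* We have $\sum_jT_j^{-1/2}\le1$. For large $K$, summing (A-3) gives

$$\sum_{j\le J}\mathrm E\omega_j\le\frac CK\Big(1+\sum_{j\le J}g_j\Big).$$

Now sum (A-2), and fix $K$ large enough in terms of $\rho$. We obtain

$$\mathrm EL_{J+1}\ge\tfrac14\sum_{j\le J}g_j-C.$$

If $n>K^2$, choose $J\ge1$ with $K^{J+1}<n\le K^{J+2}$. By continuing to sell $x_{J+1}$, the dealer secures $V_n\ge\mathrm EL_{J+1}$. For $2\le j\le J$,

$$\sum_{K^{j-2}<t\le K^{j-1}}\frac{R_t}{t^2}\le K^2g_j .$$

The other terms of $\sum_{t\le n}R_t/t^2$ add up to at most $1+3\log K$. Together with $V_n\ge0$, this proves the lower bound. For $n\le K^2$, the bound follows from $V_n\ge0$ alone. ∎

**PROOF OF THEOREM 2(i).** Write $s(x,x')=\langle\psi(x),\psi(x')\rangle$, where $\psi$ takes values in the unit ball of a Hilbert space. Let $B=\{T+1,\dots,2T\}$, and put

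$$u_i=A^B_{i-1}(X_i),\qquad H=\sup_{t,x}A^B_t(x)\ge0 .$$

The $u_i$ are predictable. We shall prove that

$$\mathrm EH^3\le\frac6{\rho^2T}. \tag{A-4}$$

Fix $h>0$. On the event $H>h$, let $\tau$ be the first date at which $A^B_\tau(x)>h$ for some $x$. By (P2), $\tau\in B$. Also, $u_i\le h$ for all $i\le\tau$. In the process $A^B$ the first $T$ prices are zero, so the inequality $A^B_\tau(x)>h$ implies

$$\rho Th<\sum_{T<i\le\tau}s(X_i,x)\,[\varepsilon_i-(h-u_i)]. \tag{A-5}$$

We bound each bracket by a variable of mean zero whose variance is small unless $u_i$ is close to $h$. With $\varepsilon$ standard normal, define

$$f_y(e)=\begin{cases}0,&y<0,\\ e,&0\le y<1,\\ (e-y/2)^+-\mathrm E(\varepsilon-y/2)^+,&y\ge1.\end{cases}$$

Then $\mathrm Ef_y(\varepsilon)=0$. Because $\mathrm E\varepsilon^+\le1/2$, we have $f_y(e)\ge e-y$ for all $y\ge0$. The variance $v(y)=\mathrm Ef_y(\varepsilon)^2$ satisfies

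$$\int_{\mathbb R}v(y)\,dy\le1+\int_0^\infty\mathrm E[(\varepsilon-y/2)^+]^2\,dy=1+\tfrac23\mathrm E(\varepsilon^+)^3\le2 .$$

Consider the Hilbert-space martingale

$$M_t=\sum_{T<i\le t}f_{h-u_i}(\varepsilon_i)\,\psi(X_i).$$

On the event $H>h$, inequality (A-5) gives $|M_\tau|\ge\langle M_\tau,\psi(x)\rangle>\rho Th$. By Doob's inequality,

$$\rho^2T^2h^2\,\mathrm P(H>h)\le\mathrm E|M_{2T}|^2\le\sum_{i\in B}\mathrm Ev(h-u_i).$$

Integrate over $h>0$. The left side becomes $\rho^2T^2\mathrm EH^3/3$, and the right side is at most $2T$. This proves (A-4).

The same argument applies to $-A^B$. Hence $\mathrm EI(B)\le4(\rho^2T)^{-1/3}$. Let $T_0$ be the power of 2 in $[\rho^{-1/2},2\rho^{-1/2})$. Using (P2) for the first $T_0$ dates,

$$\mathrm E\sup_t\|A_t\|\le T_0+4\sum_{j\ge0}(\rho^22^jT_0)^{-1/3}\le\Big(2+\frac4{1-2^{-1/3}}\Big)\rho^{-1/2}\le22\rho^{-1/2}.\qquad∎$$

Part (ii) rests on the following estimate.

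**Lemma A3.** Let $s$ be a market similarity and $Q$ a ball of radius $r>0$. Let $B$ be a predictable set of at most $k$ dates, with $X_t\in Q$ for $t\in B$. Suppose that, whenever $B$ is nonempty, at least $k$ sales in $Q$ precede its first date. Then

$$\mathrm EI(B)\le\frac9{\sqrt k\,\phi(6r)}.$$

*Proof.* Take the center of $Q$ as the origin. The identity

$$e^{-y}=\int_0^\infty e^{-uy^2}\,\frac{e^{-1/(4u)}}{2\sqrt{\pi u^3}}\,du\qquad(y\ge0)$$

shows that $\phi(y)=\int e^{-uy^2}\nu(du)$ for some probability measure $\nu$ on $[0,\infty)$.

If $h_i$ are predictable Hilbert-space vectors with $|h_i|\le1$ for $i\in B$, Doob's inequality gives

$$\mathrm E\sup_t\Big|\sum_{i\in B,\ i\le t}\varepsilon_ih_i\Big|\le2\sqrt k .$$

Let $W_*$ be this supremum for $h_i=\psi(X_i)$, with $\psi$ as in part (i). Put $\hat X_i=(X_i,|X_i|^2/r)\in\mathbb R^{m+1}$, so that $|\hat X_i|\le\sqrt2\,r$ for $i\in B$. For $l\ge0$, let $W_l$ be the supremum for the tensor powers $h_i=(\hat X_i/(\sqrt2\,r))^{\otimes l}$. Then

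$$W=W_*+\sum_{l\ge0}2^{-l/2}W_l\quad\text{satisfies}\quad\mathrm EW\le9\sqrt k .$$

We claim that, for all $t$ and $x$,

$$|Z^B_t(x)|\le W\phi\big((|x|-5r)^+\big). \tag{A-6}$$

For $|x|\le5r$, this follows from $|Z_t^B(x)|\le W_*$. For $|x|>5r$, put $\xi=(2x,-r)$, so that $|X_i-x|^2=|x|^2-\langle\hat X_i,\xi\rangle$. With sums over $i\in B$, $i\le t$, we have

$$\Big|\sum_i\varepsilon_i\langle\hat X_i,\xi\rangle^l\Big|\le W_l(\sqrt2\,r|\xi|)^l\le W(2r|\xi|)^l .$$

Expanding the exponential in a power series gives

$$\Big|\sum_i\varepsilon_ie^{-u|X_i-x|^2}\Big|\le We^{-u(|x|^2-2r|\xi|)}.$$

For $|x|>5r$,

$$|x|^2-2r|\xi|\ge|x|^2-4r|x|-2r^2\ge(|x|-5r)^2 .$$

Integration with respect to $\nu$ proves (A-6).

Let $T$ be the date just before the first date of $B$. By (3),

$$D_T(x)\ge k\,\phi(|x|+r)\ge k\,\phi(6r)\,\phi\big((|x|-5r)^+\big).$$

Lemma A1 now gives $I(B)\le W/(k\phi(6r))$. ∎

**PROOF OF THEOREM 2(ii).** Assign each point of $\Gamma$ to the first covering ball that contains it. This divides $\Gamma$ into at most $N_r$ cells. Split the dates of the sales in each cell into the first one and, for each $j\ge0$, those numbered $2^j+1,\dots,2^{j+1}$. All these sets are predictable. By (P2) and lemma A3, each cell contributes at most

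$$1+\frac9{\phi(6r)}\sum_{j\ge0}2^{-j/2}\le\frac{32}{\phi(6r)}$$

to $\sum_B\mathrm EI(B)$. The result follows from (P1). ∎

We next construct the path for the exchange strategy. From here on, $c_m$ and $C_m$ denote positive constants that depend only on $m$.

**Lemma A4.** Let $\Gamma$ be as in theorem 3. For every integer $J$ with $1\le J\le\max\{1,c_mN\}$, there are $z_0,\dots,z_J\in\Gamma$ such that $|z_j-z_{j-1}|=1$ and

$$|i-j|\le C_m(1+|z_i-z_j|)^{2m}\quad\text{for all }i,j. \tag{A-7}$$

*Proof.* The case $J=1$ is immediate. An unbounded convex set contains arbitrarily long segments, so we may assume that $\Gamma$ is bounded.

By John's (1948) theorem, a compact convex set of dimension $k$ contains an ellipsoid whose dilation by the factor $k$ about its center contains the set. Apply this to the closure of $\Gamma$, in its affine hull, and halve the ellipsoid so that it lies in $\Gamma$. It follows that, in suitable orthonormal coordinates, $\Gamma$ contains a box $\prod_i[0,\ell_i]$ and is contained in a box with sides $C_m\ell_i$. Hence $N\le C_m\prod_i(1+\ell_i)$.

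Let $k_i\ge0$ be the largest integer with $3(3^{k_i}-1)\le\ell_i$. Then $3^{k_i}\ge(1+\ell_i)/9$, so the grid

$$P=\prod_i\{0,\dots,3^{k_i}-1\}$$

has at least $N/C_m$ points. It suffices to construct a path satisfying (A-7) with at least as many points as $P$, and then take an initial segment.

*The Peano ordering.* Two points of $P$ belong to the same *$l$-class* if they have the same vector $(\lfloor u_i/3^l\rfloor)_i$. There is a nearest-neighbor path from $0$ to the opposite corner of $P$ that visits each point once and, for every $l$, visits the points of each $l$-class consecutively.

This follows by induction on $\sum_ik_i$. Choose $i$ with $k_i$ maximal, and cut $P$ into three equal slabs perpendicular to axis $i$. Traverse the first and third slabs by translates of the path given by the induction hypothesis. Traverse the second by a translate reflected in every coordinate other than $i$. The three paths join by unit steps. For $l\ge k_i$ there is only one class. For $l<k_i$ every class is a class of one slab, and reflections permute the classes.

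*The gaps.* Apply to each coordinate the increasing map

$$F(u)=\sum_{l\ge0}2^l\lfloor u/3^l\rfloor\le3u ,$$

and subdivide the stretched edges into unit steps. The result is a self-avoiding lattice path in the box.

Call the intervals $[F(3^lv),F(3^lv+3^l-1)]$, for integers $v\ge0$, *$l$-intervals*. Each has length $F(3^l-1)$, so it contains at most $3^{l+1}$ integers. Consecutive $l$-intervals are separated by open *gaps* of length at least $2^l$. Call a product of $l$-intervals an *$l$-block*.

The path meets each $l$-block in at most one consecutive stretch, which has at most $3^{m(l+1)}$ points. These stretches are joined by straight *bridges*. Each bridge crosses one gap in one coordinate, while its other coordinates lie in $l$-intervals. Two blocks are joined by at most one bridge.

*The separation.* Take points $z,z'$ of the path, and let $l\ge0$ be the least integer with $|z-z'|<2^l$.

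Suppose first that, in some coordinate, $z$ and $z'$ lie in the same gap. Then both are on bridges across that gap. Their other coordinates lie in the same $l$-intervals, since $|z-z'|<2^l$. The two bridges thus join the same blocks, so they coincide, and $z$ and $z'$ are $|z-z'|$ steps apart.

Otherwise, in each coordinate the segment between $z$ and $z'$ meets exactly one $l$-interval. Let $Q$ be the product of these intervals. Each of $z,z'$ lies either in $Q$, or on a bridge within $|z-z'|$ steps of an endpoint in $Q$. They are therefore at most $2|z-z'|+3^{m(l+1)}$ steps apart. Since $3^l\le4^l\le4(1+|z-z'|)^2$, inequality (A-7) follows. ∎

**PROOF OF THEOREM 3.** By (P2), $V_n\le n$. The other two upper bounds follow from theorem 2, since $\phi(6)\ge e^{-6}$.

For the lower bound, let $J$ be the largest integer allowed by lemma A4 that satisfies $4J+1\le n$ and $\rho J^2\le1$. Then $J\ge1$ and $J\ge c_m\min\{n,N,\rho^{-1/2}\}$. By (A-7), for every $j$,

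$$\sum_{i=0}^J(1+|i-j|)\,s(z_i,z_j)\le\rho(J+1)^2+\sum_{i=0}^J(1+|i-j|)e^{-|z_i-z_j|}\le C_m . \tag{A-8}$$

Let the dealer follow the exchange strategy. Then $\mathrm EY_n=\mathrm EA_{4J}(z_J)$. The order of sale depends only on the signs $\eta_j=\operatorname{sign}\varepsilon_{4j-2}$. Put

$$q=s(z_{j-1},z_j)=\rho+(1-\rho)/e\in[1/e,\,0.7].$$

*Step 1: the backward chain.* Fix $\eta=(\eta_1,\dots,\eta_J)$. Consider the Markov chain that starts at date $4J+1$, moves from $t$ to $i<t$ with probability $s(X_i,X_t)/D_{t-1}(X_t)$, and stops at date 1. Let $\gamma_t(\eta)$ be the probability that it visits $t$. Repeated substitution in equation (1) gives

$$A_{4J}(z_J)=\sum_{t\le4J}\gamma_t(\eta)\varepsilon_t .$$

Errors at dates other than $4j-2$ are independent of $\eta$. Hence

$$\mathrm EY_n=\frac1{\sqrt{2\pi}}\sum_{j\le J}\mathrm E\big[\gamma^+_{4j-2}-\gamma^-_{4j-2}\big], \tag{A-9}$$

where the superscript sets the value of $\eta_j$ and leaves the other signs unchanged.

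Let $\chi_j(\eta)$ be the probability that the chain visits round $j$. Up to date $4J+1$, each $z_i$ is sold at most four times, at dates within 4 of $4i$. Consecutive lots are at distance at most 1, so $D_{t-1}(X_t)\ge q$. By (A-8), the expected length of a step of the chain, from any date, is at most $C_m$.

The step lengths add up to $4J$, so the expected number of steps is at least $4J/C_m$. At most four steps end in any one round. Therefore

$$\sum_{j\le J}\chi_j(\eta)\ge c_mJ\quad\text{for every }\eta. \tag{A-10}$$

*Step 2: the effect of one exchange.* Fix $j$ and all signs other than $\eta_j$. Write $a=z_{j-1}$, $b=z_j$, $D_a=D_{4j-2}(a)$, and $D_b=D_{4j-2}(b)$.

Seen from any date after round $j$, the two sales of $a$ in that round have equal weight, and so do the two sales of $b$. Hence the chain enters the round at each sale of $a$ with the same probability $\alpha$, and at each sale of $b$ with the same probability $\beta$. These probabilities do not depend on $\eta_j$, and $\chi_j=2\alpha+2\beta$.

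Let $y_a$ and $y_b$ be the probabilities of reaching date $4j-2$ from the round's later sale of $a$ and its later sale of $b$, respectively. Then

$$\gamma_{4j-2}=\beta+\alpha y_a+\beta y_b .$$

If $\eta_j$ is positive, the round ends with $b,a$, and

$$y_b^+=\frac1{D_b},\qquad y_a^+=\frac{q+q/D_b}{D_a+q}.$$

If $\eta_j$ is negative, it ends with $a,b$, and

$$y_a^-=\frac q{D_a},\qquad y_b^-=\frac{1+q^2/D_a}{D_b+q}.$$

Subtracting, we find

$$\gamma^+_{4j-2}-\gamma^-_{4j-2}=q\,\frac{D_a-qD_b}{D_aD_b}\Big(\frac\alpha{D_a+q}+\frac\beta{D_b+q}\Big).$$

By (3), every term of

$$D_a-qD_b=\sum_{i\le4j-2}[s(X_i,a)-q\,s(X_i,b)]$$

is nonnegative. The term $i=4j-3$ equals $1-q^2\ge1/2$. By (A-8), $D_a,D_b\le C_m$. Consequently,

$$\gamma^+_{4j-2}-\gamma^-_{4j-2}\ge c_m\chi_j . \tag{A-11}$$

Combining (A-9), (A-10), and (A-11) gives $\mathrm EY_n\ge c_mJ$. ∎

**PROOF OF COROLLARY 4.** Identify the half-line with $[0,\infty)$, and take $z_j=j$. Put $M_j=A_{4j}(j)$, with $M_0=0$.

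All sales before round $j$ lie in $[0,j-1]$. The exponential form therefore gives $A_{4j-4}(j-1)=A_{4j-4}(j)=M_{j-1}$. The function $D_{4j-4}$ is deterministic. Applying equation (2) at the two points $j-1$ and $j$, we see that $M_j-M_{j-1}$ is a function of the four errors of round $j$. It is bounded in absolute value by the sum of their absolute values. The increments of $M_j$ are thus independent, with bounded variances.

The mean of $M_j-M_{j-1}$ is the contribution of the errors of round $j$ to $\mathrm EM_j$. This is the last term of (A-9) for $J=j$. In that case $\chi_j\ge1/D_{4j}(j)$, which is bounded away from zero by (A-8). By (A-11), the means are bounded below by a positive constant.

Kolmogorov's strong law now gives $\liminf_jM_j/j>0$ almost surely. Each price in round $j$ differs from $M_{j-1}$ by at most the sum of the absolute errors of that round, which is almost surely $o(j)$. ∎

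**PROOF OF THEOREM 5.** Constants $C$ may now depend on $K$, $\kappa$, and $\theta$.

*Step 1: growth of the characteristics.* For $r\ge\max\{1,3K\}$, modify the strategy by selling $0$ forever from the first date at which it would choose $|X_t|>r$. Let $H_r$ be the supremum of $|A_t(x)|$, over all $t$ and $|x|\le r$, for the modified strategy. Theorem 2(i), applied to the ball of radius $r$, gives

$$\mathrm EH_r\le22\,\phi(2r)^{-1/2}\le Cr^{\theta/2}.$$

Let $n_r=\lfloor\exp(r^2/(100K^2))\rfloor$. Suppose that the original strategy first leaves the ball at a date $t\le n_r$. The two processes agree before $t$, so condition (5) implies

$$r<K\Big(1+H_r+\max_{i\le n_r}|\varepsilon_i|\Big).$$

One of the last two terms in parentheses must then exceed $r/(3K)$. Hence

$$\mathrm P\Big(\max_{t\le n_r}|X_t|>r\Big)\le Cr^{\theta/2-1}+2n_re^{-r^2/(18K^2)}.$$

Since $\theta<2$, this is summable along $r=2^l$. By the Borel–Cantelli lemma,

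$$\max_{i\le t}|X_i|=O(\sqrt{\log t})\quad\text{almost surely}. \tag{A-12}$$

*Step 2: the conditions of lemma A2.* By (3), $s(X_i,x)\le s(X_t,x)/s(X_t,X_i)$. Together with (A-12), this shows that almost surely, for all large $t$,

$$\inf_xp_t(x)\ge\frac1t\min_{i\le t}s(X_t,X_i)\ge\frac1{t\log t}.$$

Thus $\sum_t\inf_xp_t(x)=\infty$.

For $j\ge1$, let $B_j'$ consist of the dates $t\in B_j$ such that $|X_i|\le j$ for all $i\le t$. This set is predictable. If it is nonempty, it is preceded by $2^j$ sales in the ball of radius $j$. Lemma A3 gives

$$\mathrm EI(B'_j)\le\frac{9\cdot2^{-j/2}}{\phi(6j)},$$

which is summable in $j$. By (A-12), almost surely $B'_j=B_j$ for all large $j$. Hence $\sum_jI(B_j)<\infty$ almost surely.

Lemma A2 shows that $A_t$ converges uniformly to a constant $L$. Finally, $Y_t-\varepsilon_t=A_{t-1}(X_t)\to L$. ∎
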